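# ON ESTIMATION OF A DENSITY AND ITS DERIVATIVES FROM PAIRWISE INDEPENDENT OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## Summary

Let $X_1,\dots,X_n$ be pairwise independent with a common density $f$ satisfying $\|f^{(r)}\|_2\le L$, and let $0\le p<r$ be integers. We study the smallest error that an estimate of $f^{(p)}$ can guarantee with probability $1-\delta$, for all such densities and joint laws, as $n\delta\to\infty$. In the supremum norm, if $\delta\to0$, this error is asymptotic to an explicit constant times $(n\delta)^{-(r-p-1/2)/(2r+1)}$. In the $L_2$ norm, if $\delta$ stays away from 1, it is asymptotic to Pinsker's bound for a sample of size $n\delta$. We also consider the recursive kernel estimate with a kernel of order $r$ and bandwidths of order $i^{-1/(2r+1)}$. For nondecreasing $\phi_n$, its $L_2$ error is almost surely $O(n^{-(r-p)/(2r+1)}\phi_n)$ for every pairwise independent sequence with density $f$ if and only if $\sum(\log n)^2/(n\phi_n^2)<\infty$.

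*AMS subject classification:* Primary 62G07; Secondary 62C20, 60F15.

*Key words and phrases:* Pairwise independence, density, derivatives, minimax constant, recursive kernel, almost sure convergence.

## 1. Introduction

Let $X_1,X_2,\dots$ be real random variables with a common density $f$, and fix integers $0\le p<r$. Cheng [3] studied the following version of the recursive estimate of Wolverton and Wagner [21]:

$$f_n^{(p)}(x)=n^{-1}\sum_{i=1}^n c_i^{-(p+1)}K[(x-X_i)/c_i].\tag{1.1}$$

For independent observations he obtained almost sure rates in the supremum and $L_2$ norms, and bounds for the moments of the $L_2$ error. His bound for the second moment involves only two observations at a time, so it holds for *pairwise independent* observations. We ask how much accuracy pairwise independence alone can guarantee in each of the two norms, for (1.1) and for arbitrary estimates.

We use the smoothness condition of Cheng's $L_2$ theorems. Let $\mathcal F$ be the set of densities on the line whose weak derivative of order $r$ satisfies $\|f^{(r)}\|_2\le L$. Let $\mathcal P_n(f)$ be the set of laws under which $X_1,\dots,X_n$ are pairwise independent with density $f$. For $q=2$ or $\infty$, let $\rho_q(n,\delta)$ be the infimum of the numbers $\rho$ for which some estimate $T$ satisfies

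$$P(\|T-f^{(p)}\|_q>\rho)\le\delta\qquad\text{for all } f\in\mathcal F,\ P\in\mathcal P_n(f).\tag{1.2}$$

The estimate may depend on $r$, $L$ and $\delta$. Thus $\rho_q$ is a minimax quantile, of the kind studied by Ma, Verchand and Samworth [15]. We write

$$\alpha=\frac{r-p}{2r+1},\qquad \alpha'=\frac{r-p-1/2}{2r+1}.$$

Consider first the supremum norm. Parzen [17] bounded the random part of a kernel estimate by an integral of the error of the empirical characteristic function. For independent data this loses a power of the bandwidth. The sharper bounds of Silverman [20] lead to the rate $(n^{-1}\log n)^{(r-p-1/2)/(2r)}$ for $f\in\mathcal F$. Exact minimax constants over Hölder classes were found by Donoho [4] in white noise and by Korostelev and Nussbaum [13] for independent samples. We show that under pairwise independence the rate is slower by a power of $n$, for every estimate, and that Parzen's inequality determines the exact constant. Theorem 2.1 gives $\lim(n\delta)^{\alpha'}\rho_\infty(n,\delta)$ in closed form when $\delta\to0$ and $n\delta\to\infty$. For fixed $\delta<1/2$ we determine the constant only within a factor $(1-\delta)^{\alpha'}$.

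For the mean squared $L_2$ error, the exact constant is due to Pinsker [19]. See Efroimovich and Pinsker [5] and Golubev [8] for densities, and Efromovich [6] for derivatives. With independent data the integrated squared error of a kernel estimate concentrates about its mean (Hall [9]), so a fixed confidence level has no first order effect. Theorem 2.2 shows that under pairwise independence, if $n\delta\to\infty$ and $\delta$ stays away from 1, the confidence level reduces the effective sample size to $n\delta$. Theorem 2.3 shows that Cheng's almost sure $L_2$ rate for (1.1), with his kernels and bandwidths, survives under pairwise independence. It also identifies exactly which factors can replace his arbitrarily small power of $n$.

Pairwise independence preserves the strong law (Etemadi [7]) but not the central limit theorem (Janson [10]). It arises when samples are generated by hashing or from few random bits. The closest earlier results known to us concern particular statistics under limited independence: Boolean functions (Benjamini, Gurel-Gurevich and Peled [2]; Peled, Yadin and Yehudayoff [18]), the largest cell count (Knudsen and Stöckel [12]), and the maximum of a random walk (Narayanan [16]). A sharp bound for all estimates requires control of the law of the whole sample. Lemma 2.2 provides it. Roughly, a pairwise independent sample can imitate any small, smooth, centred random perturbation of $f$ whose covariance lies below the independent sampling level. The idea of mixing laws with too few and too many coincidences appears in [12]. Here it is carried out for a general covariance, with no loss in the constant.

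## 2. Main results

The letter $C$ stands for positive constants that do not depend on $n$. They may depend on auxiliary parameters that have already been fixed. We write $\tilde g(t)=\int e^{-\mathrm itx}g(x)\,dx$. For $f\in\mathcal F$ we have $|\tilde f|\le1$ and $\int t^{2r}|\tilde f|^2\le2\pi L^2$. Hence, uniformly on $\mathcal F$,

$$\|f\|_\infty+\|f'\|_2\le C.\tag{2.1}$$

Under every law in $\mathcal P_n(f)$,

$$\operatorname{Var}\Big(n^{-1}\sum_{i=1}^n u(X_i)\Big)\le n^{-1}\int|u|^2f.\tag{2.2}$$

With $\varphi_n(t)=n^{-1}\sum_j e^{-\mathrm itX_j}$, define the ordinary kernel estimates

$$T_{w,k}(x)=\frac1{2\pi}\int e^{\mathrm itx}(\mathrm it)^p\,(1-|t/w|^k)_+\,\varphi_n(t)\,dt.$$

We begin with the supremum norm. Put

$$\psi_\infty(\nu)=\frac{2r-p}{2\pi(p+1)(2r-2p-1)}\left[\frac{\pi(2r+1)(2r-2p-1)L^2}{4r-2p}\right]^{(p+1)/(2r+1)}\nu^{-\alpha'}.$$

**THEOREM 2.1.** *Assume that $\delta=\delta_n$ satisfies $n\delta\to\infty$ and $\delta\to\delta_0\in[0,1/2)$. Then*

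$$(1-\delta_0)^{\alpha'}\le\liminf_{n\to\infty}\frac{\rho_\infty(n,\delta)}{\psi_\infty(n\delta)}\le\limsup_{n\to\infty}\frac{\rho_\infty(n,\delta)}{\psi_\infty(n\delta)}\le1.\tag{2.3}$$

*In particular, if $\delta_0=0$, then $\rho_\infty(n,\delta)\sim\psi_\infty(n\delta)$.*

PROOF. We use two lemmas. The first constructs the estimate, and the second constructs unfavourable joint laws.

**LEMMA 2.1.** *If $n\delta\to\infty$, then $\limsup\rho_\infty(n,\delta)/\psi_\infty(n\delta)\le1$.*

PROOF. Put $\psi=\psi_\infty(n\delta)$, $\sigma=(n\delta)^{-1/2}$ and $A=(2r+1)^{-1}+(2r-2p-1)^{-1}$. Define $w$, $b$ and $v$ by

$$\pi L^2=A\sigma^2w^{2r+1},\qquad b=\frac{A\sigma w^{p+1}}{\pi},\qquad v=\Big(\frac1{p+1}-\frac1{2r+1}\Big)\frac{\sigma w^{p+1}}{\pi}.\tag{2.4}$$

Then $w\to\infty$ and $b+v=2\psi$. Each of $b$, $v$ and $w^{p-r+1/2}$ is a fixed multiple of $\psi$.

For $s>0$ write $T_s=T_{sw,\,2r-p}$, $B_s=\mathrm ET_s-f^{(p)}$ and $Z_s=T_s-\mathrm ET_s$. Apply the Cauchy–Schwarz inequality to the Fourier integral for $B_s$. Apply Minkowski's inequality and $\mathrm E|\varphi_n-\tilde f|^2\le1/n$ to the integral for $Z_s$, as in [17]. The results are

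$$\|B_s\|_\infty\le s^{p-r+1/2}\,b,\qquad \mathrm E\|Z_s\|_\infty^2\le\delta s^{2p+2}v^2.\tag{2.5}$$

For $j=0,1$, Plancherel's formula, (2.1) and (2.2) give

$$\|B_s^{(j)}\|_2\le L(sw)^{p+j-r},\qquad \mathrm EZ_s^{(j)}(x)^2\le Cn^{-1}(sw)^{2p+2j+1}.\tag{2.6}$$

Fix $\eta>0$ and put $\Delta=\eta\psi$. Choose $s\in(0,1)$, independent of $n$, so small that

$$s^{r-p-1/2}b\le\Delta,\qquad \mu:=\Big(\frac v{v+\Delta}\Big)^2+s^{2p+2}\Big(\frac v\Delta\Big)^2<1.$$

Divide the line into intervals $I$ of length $1/w$. For absolutely continuous $u$,

$$\sup_Iu^2\le2w\int_Iu^2+w^{-1}\int_I(u')^2.\tag{2.7}$$

By (2.6), it follows that $\sum_I\sup_I(B_s^2+B_1^2)\le C\psi^2$. Let $R$ be the union of the intervals on which $|B_s|$ or $|B_1|$ somewhere exceeds $\Delta$. The set $R$ is not random, and it consists of at most $C$ intervals. A second application of (2.6) and (2.7) gives

$$\mathrm E\sup_R(Z_1^2+Z_{1/s}^2)\le Cn^{-1}w^{2p+1}\le C\delta\psi^2/w.$$

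By Chebyshev's inequality, the event

$$\|Z_1\|_\infty\le v+\Delta,\qquad\|Z_s\|_\infty\le\Delta,\qquad\sup_R\max(|Z_1|,|Z_{1/s}|)\le\Delta\tag{2.8}$$

fails with probability at most $\delta(\mu+C/w)$. This is less than $\delta$ for large $n$, uniformly in $f$ and $P$.

Say that the value $T_{1/s}(x)$ is *accepted* if $|T_{1/s}(x)-T_1(x)|\le b+4\Delta$. Say that $T_s(x)$ is accepted if $|T_s(x)-T_1(x)|\le v+4\Delta$. Let $T^*(x)$ be the average of the accepted values, or zero if there are none.

Suppose that (2.8) holds. If $x\in R$, the errors of $T_{1/s}(x)$ and $T_1(x)$ are at most $2\Delta$ and $b+\Delta$. If $x\notin R$, the errors of $T_s(x)$ and $T_1(x)$ are at most $2\Delta$ and $v+2\Delta$. In either case some accepted value is within $2\Delta$ of $f^{(p)}(x)$. Two accepted values differ by at most $b+v+8\Delta$. Therefore

$$\|T^*-f^{(p)}\|_\infty\le\psi+6\Delta=(1+6\eta)\psi .$$

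Since $\eta$ is arbitrary, the lemma follows.

For the next lemma we need stratified samples. Given $N$, let $M=2\lceil N^{9/10}\rceil$, and let $N'$ be the least multiple of $M$ with $N'\ge N$. Given a density $g$, cut the line at quantiles into $M$ cells of $g$-mass $1/M$. Allocate $N'$ indices uniformly at random, $N'/M$ to each cell. Draw the corresponding points independently from $g$ conditioned on their cells, and keep the first $N$. Denote the resulting law by $S_g$.

Write $y^{\otimes2}(x,x')=y(x)y(x')$. Under $S_g$ each point has density $g$, and each pair of points has density

$$g^{\otimes2}-\frac{D_g}{N'-1},\qquad D_g=g^{\otimes2}\big(M\,\mathbf 1\{\text{same cell}\}-1\big)=\sum_{j=1}^{M-1}(gu_j)^{\otimes2}.\tag{2.9}$$

Here $(u_j)$ is any orthonormal basis of $V_g$, the subspace of $L_2(g)$ of functions that have mean zero and are constant on cells.

**LEMMA 2.2.** *Fix $\beta>0$ and $0<\kappa<1$. Let $f\in\mathcal F$ satisfy $f\ge\beta$ on a compact interval $J$. Let $\xi$ be a random $C^1$ function on the line, vanishing outside $J$, with $\int\xi=0$ and $\mathrm E\xi(x)=0$ for all $x$. Assume that*

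(i) *$N\,\mathrm E(\int u\xi)^2\le\kappa\int u^2f$ for every bounded $u$;*

(ii) *$|\xi|\le(1-\kappa)f/2$;*

(iii) *$N\,\mathrm E\|\xi\|_\infty^2\le N^{4/5}$ and $N\,\mathrm E\|\xi'\|_\infty^2\le N^{8/5}$.*

*Then for $N\ge N_0$ there is a nonnegative measure $Q$ on $\mathbb R^N$, of mass $\varepsilon\le CN^{-1/10}\log N$, such that*

$$(1+\varepsilon)^{-1}(\mathrm ES_{f+\xi}+Q)\in\mathcal P_N(f).$$

*The constants $N_0$ and $C$ depend only on $\beta$, $\kappa$, $r$ and $L$.*

PROOF. Put $g=f+\xi$. Let $\zeta$ be an independent copy of $(N'-1)^{1/2}\xi$, and let $\Gamma=\mathrm E\zeta^{\otimes2}$. Under $\mathrm ES_g$ each point has density $f$, and each pair has density

$$f^{\otimes2}-(N'-1)^{-1}\,\mathrm E(D_g-\Gamma).\tag{2.10}$$

We decompose the last term and then cancel its parts.

Fix $\tau$ with $2\kappa/(1+\kappa)<\tau<1$, and condition on $g$. Let $u$ be the projection of $\zeta/g$ on $V_g$, where $\zeta/g=0$ outside $J$, and put $d=\zeta-gu$. By (i), (ii) and $N'/N\to1$, for large $N$,

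$$\mathrm E\Big(\int uhg\Big)^2=\mathrm E\Big(\int\zeta h\Big)^2\le\tau\int h^2g,\qquad h\in V_g.$$

Thus the covariance operator $\Sigma$ of $u$ is at most $\tau I$. Let $z$ be a centred Gaussian element of $V_g$ with covariance $I-\Sigma/\tau$, and put

$$y_1=gz,\qquad y_2=\frac{(1-\tau)gu-\tau d}{\sqrt{\tau(1-\tau)}},\qquad y_3=\frac d{\sqrt{1-\tau}}.$$

These three functions have integral zero. By (2.9), $D_g=\mathrm E[y_1^{\otimes2}+\tau^{-1}(gu)^{\otimes2}\mid g]$. Expanding the squares shows that $\tau^{-1}(gu)^{\otimes2}+y_3^{\otimes2}=\zeta^{\otimes2}+y_2^{\otimes2}$. Averaging over $g$, we obtain

$$\mathrm E(D_g-\Gamma)=\mathrm Ey_1^{\otimes2}+\mathrm Ey_2^{\otimes2}-\mathrm Ey_3^{\otimes2}.\tag{2.11}$$

For a function $y$ of integral zero, let $s(y)$ be the least $s$ such that $|y|\le sf$. If $0<s(y)<\infty$, the functions $f\pm y/s(y)$ are densities. Given signs $\epsilon_i$, draw $N$ independent points, the $i$th from $f+\epsilon_iy/s(y)$. We use two choices of signs.

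- Let all signs equal one fair random sign. Multiply the resulting law by $s(y)^2/(N'-1)$, and call this measure $Q_y^+$.
- Let the signs be the first $N$ terms of a random arrangement of $N'/2$ plus signs and $N'/2$ minus signs. Multiply the resulting law by $s(y)^2$, and call this measure $Q_y^-$.

Set $Q_0^\pm=0$. If $Q_y^\pm$ has mass $m$, its one-dimensional marginals have density $mf$. Its two-dimensional marginals have density $mf^{\otimes2}\pm y^{\otimes2}/(N'-1)$. By (2.10) and (2.11), the measure

$$Q=\mathrm E\,(Q_{y_1}^++Q_{y_2}^++Q_{y_3}^-)$$

gives exact pairwise independence. It remains to bound its mass.

Each of the $M$ values of $z$ is conditionally normal with variance at most $M$, and $g\le2f$. Hence $\mathrm Es(y_1)^2\le CM\log M$. Since $\|u\|_\infty\le\|\zeta/g\|_\infty\le C\|\zeta\|_\infty$, condition (iii) gives $\mathrm Es(y_2)^2\le CN^{4/5}$.

Finally, $|d|/g$ is bounded on each cell by the oscillation of $\zeta/g$ on that cell. A cell meets $J$ in an interval of length at most $2/(\beta M)$, and $\zeta$ vanishes at the endpoints of $J$. Also $|f(x)-f(x')|\le C|x-x'|^{1/2}$ by (2.1). Therefore

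$$s(y_3)\le C\big\{M^{-1}\|\zeta'\|_\infty+\|\zeta\|_\infty\big(M^{-1/2}+M^{-1}\|\xi'\|_\infty\big)\big\}.$$

By (iii) and the independence of $\zeta$ and $\xi$, we get $\mathrm Es(y_3)^2\le CN^{-1/10}$. The mass of $Q$ is thus at most

$$C\{N^{-1}M\log M+N^{-1/5}+N^{-1/10}\}\le CN^{-1/10}\log N.$$

This proves the lemma.

PROOF OF THEOREM 2.1. Only the lower bound remains. Fix a small $\eta>0$. Take a smooth compactly supported density that is constant on an interval carrying mass at least $1-\eta$. By dilating it we obtain a density $f_0$ and a compact interval $J$ of length $\ell$ with

$$\|f_0^{(r)}\|_2\le\eta L,\qquad f_0=\beta\ \text{on } J,\qquad\beta\ell\ge1-\eta.\tag{2.12}$$

Put $\delta'=(1+\eta)\delta/(1-\delta_0)$, which is less than 1 for small $\eta$ and large $n$. Now let $\sigma=(n\delta')^{-1/2}$, and define $w$ by (2.4). Then $w\to\infty$, $w\le Cn^{1/3}$ and $\sigma w\to0$.

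The real function $g_0$ with

$$\tilde g_0(t)=\sigma(-\mathrm i\operatorname{sgn}t)^p\min(1,|w/t|^{2r-p})$$

satisfies $\|g_0^{(r)}\|_2=L$, $\|\tilde g_0\|_\infty=\sigma$ and $g_0^{(p)}(0)=2\psi_\infty(n\delta')$. It has the form $\sigma w\gamma_0(wx)$ for a fixed function $\gamma_0$.

Truncate $\tilde\gamma_0$ near zero and infinity, and smooth it. The result is the transform of the derivative of a Schwartz function. Approximate that Schwartz function by a compactly supported one, and multiply by $1-3\eta/2$. In this way we obtain a fixed $\gamma\in C_c^\infty$ with $\int\gamma=0$ such that $g(x)=\sigma w\gamma(wx)$ satisfies

$$\|g^{(r)}\|_2\le(1-\eta)L,\qquad\|\tilde g\|_\infty\le(1-\eta)\sigma,\qquad g^{(p)}(0)>2\rho,$$

where $\rho=(1-2\eta)\psi_\infty(n\delta')$.

Choose an interval $J'$ of length $\ell-O(1/w)$ such that $g(\cdot-y)$ is supported in $J$ for all $y\in J'$. Let $h=\pm g(\cdot-U)$, with a fair sign and an independent $U$ uniform on $J'$. For large $n$, every $f_0+h$ belongs to $\mathcal F$ and is at least $\beta/2$ on $J$.

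Let $\xi=h$ with probability $\delta'$, and $\xi=0$ otherwise. By Plancherel's formula,

$$n\,\mathrm E\Big(\int u\xi\Big)^2\le\frac{n\delta'\|\tilde g\|_\infty^2}{|J'|}\int_Ju^2\le(1-\eta+o(1))\int u^2f_0.$$

Moreover $\|\xi\|_\infty\le C\sigma w\to0$, $n\mathrm E\|\xi\|_\infty^2\le Cw^2$ and $n\mathrm E\|\xi'\|_\infty^2\le Cw^4$. Thus Lemma 2.2 applies to $f_0$ and $\xi$, with $N=n$ and $\kappa=1-\eta/2$. It also applies to each $f_0+h$ with the zero perturbation.

Suppose that $T$ satisfies (1.2) with this $\rho$ and $q=\infty$. Put

$$a=\mathrm E\,S_{f_0+h}\big(\|T-f_0^{(p)}\|_\infty>\rho\big).$$

The first application of the lemma gives $\delta'a\le(1+o(1))\delta$. Since $\|h^{(p)}\|_\infty>2\rho$, the second gives $1-a\le(1+o(1))\delta$. Hence $1\le(1+o(1))(\delta/\delta'+\delta)$. The right side tends to $(1-\delta_0)/(1+\eta)+\delta_0<1$, which is a contradiction.

Therefore $\rho_\infty(n,\delta)\ge\rho$ for all large $n$. Letting $\eta\to0$ proves (2.3).

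*Remarks.* (a) For $p=0$ and $r=1$ we have $\psi_\infty(n\delta)=\pi^{-1}(3\pi L^2/4)^{1/3}(n\delta)^{-1/6}$, whereas independent data allow the rate $(n^{-1}\log n)^{1/4}$. We do not know the exact constant when $\delta_0>0$. At $\delta_0=0.05$ the two bounds in (2.3) differ by less than three per cent for all $p$ and $r$.

(b) The computations for (2.5) and for $g_0$ show that $2\psi_\infty(\sigma^{-2})$ is the maximum of $g^{(p)}(0)$ subject to $\|g^{(r)}\|_2\le L$ and $\|\tilde g\|_\infty\le\sigma$. This is an optimal recovery problem like the one in [4], with a uniform bound on the Fourier transform in place of an $L_2$ bound. The radius is half of its value because a large bias is confined to a few fixed places, where the random error is small. Comparing estimates at different bandwidths, as $T^*$ does, is an idea of Lepskii [14].

(c) For fixed $\delta$ the recursive estimate attains the rate $n^{-\alpha'}$. Take $K$ and $c_i$ as in Theorem 2.3 below, with $K$ Lipschitz. The inequality $\|u\|_\infty^2\le\|u\|_2\|u'\|_2$ bounds the mean square of the uniform random error by $Cn^{-1}c_n^{-2p-2}$. The Cauchy–Schwarz argument for (2.5) bounds the bias by $Cn^{-1}\sum_i c_i^{r-p-1/2}$. Hence $\mathrm E\|f_n^{(p)}-f^{(p)}\|_\infty^2=O(n^{-2\alpha'})$.

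We turn to the $L_2$ norm. Pinsker's bound for the $p$th derivative and sample size $\nu$ is

$$\psi_2(\nu)^2=\frac{r-p}{\pi(2p+1)(r+p+1)}\left[\frac{\pi(2r+1)(r+p+1)L^2}{r-p}\right]^{(2p+1)/(2r+1)}\nu^{-2\alpha}.$$

**THEOREM 2.2.** *Assume that $\delta=\delta_n$ satisfies $n\delta\to\infty$ and $\limsup\delta<1$. Then*

$$\rho_2(n,\delta)\sim\psi_2(n\delta).$$

PROOF. For the lower bound we embed a Gaussian sequence model in the sample, using Lemma 2.2 and the following functions.

Fix a compact interval $J$ of length $\ell$, a nonzero smooth function $\chi$ supported in $J$ with $0\le\chi\le1$, and $0<\eta<1$. Let $e_1,\dots,e_m$ be the functions $(2/\ell)^{1/2}\cos tx$ and $(2/\ell)^{1/2}\sin tx$ with $t\in(2\pi/\ell)\mathbb Z\cap[\eta w,w]$. Thus $m$ is of order $w$. Let $t_j$ be the frequency of $e_j$, and put

$$h_j=-t_j^{-2}(\chi e_j')',\qquad h_\theta=\sum_j\theta_jh_j\quad(\theta\in\mathbb R^m).$$

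**LEMMA 2.3.** *The function $h_\theta$ vanishes outside $J$ and has integral zero. For large $w$ and $0\le s\le r$,*

$$\Big\|h_\theta^{(s)}-\chi\sum_j\theta_je_j^{(s)}\Big\|_2\le Cw^{s-1}|\theta|,\qquad\|h_\theta^{(s)}\|_\infty\le Cw^{s+1/2}|\theta|,\tag{2.13}$$

*where $|\theta|$ is the Euclidean norm. For bounded $u$,*

$$\sum_j\Big(\int uh_j\Big)^2\le(1+C/w)\int_Ju^2.\tag{2.14}$$

PROOF. The first assertion holds because $h_j$ is the derivative of a function supported in $J$. In Leibniz's formula for $h_j^{(s)}$, the term in which $\chi$ is not differentiated is $\chi e_j^{(s)}$. The other terms carry powers of $t_j$ with exponents at most $s-1$. Orthogonality of the trigonometric functions on $J$ gives the first bound in (2.13). The Cauchy–Schwarz inequality and $m\le Cw$ give the second. The case $s=0$ yields $\|h_\theta\|_2\le(1+C/w)|\theta|$, and (2.14) follows by duality.

PROOF OF THEOREM 2.2. Put $\psi=\psi_2(n\delta)$, $\sigma=(n\delta)^{-1/2}$ and $\lambda(t)=(1-|t/w|^{r-p})_+$, where $w$ is defined by the first of the relations

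$$L^2=\frac{\sigma^2}\pi\int_0^wt^{2r}\frac{\lambda}{1-\lambda}\,dt,\qquad\psi^2=\frac{\sigma^2}\pi\int_0^wt^{2p}\lambda\,dt=L^2w^{2p-2r}+V.\tag{2.15}$$

Here $V=\pi^{-1}\sigma^2\int_0^wt^{2p}\lambda^2dt$, and the remaining equalities follow by integration. Again $w\to\infty$, $w\le Cn^{1/3}$ and $\sigma w\to0$.

*Upper bound.* Write $T_{w,r-p}-f^{(p)}=B+Z$, where $B$ is the bias. Plancherel's formula, (2.1) and (2.2) give

$$\|B\|_2^2\le L^2w^{2p-2r},\qquad\mathrm E\|Z\|_2^2\le\delta V,$$

$$\mathrm E\langle B,Z\rangle^2\le Cn^{-1}w^{2p}\|B\|_2^2\le C\delta\psi^4/w.$$

Fix $\eta>0$. Outside an event of probability at most $\delta\{(1+\eta)^{-1}+C/w\}$, we have $\|Z\|_2^2\le(1+\eta)V$ and $|\langle B,Z\rangle|\le\eta\psi^2$. This probability is less than $\delta$ for large $n$. Outside that event the squared error is at most $(1+3\eta)\psi^2$, which proves the upper bound.

*Lower bound.* Fix $\eta$ so small that $\delta'=(1+\eta)\delta<1$ for large $n$. Take $f_0$ and $J$ as in (2.12), and choose $\chi$ with $\int\chi^2\ge(1-\eta)\ell$. Put $\sigma_1^2=(1-\eta)^3\sigma^2/\ell$ and $\lambda_j=\lambda(t_j)$. Let

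$$\theta_j\sim N\big(0,\sigma_1^2\lambda_j/(1-\lambda_j)\big),\qquad z_j\sim N(0,\sigma_1^2),\qquad1\le j\le m,$$

all be independent.

By (2.15) and a Riemann sum, $\sum t_j^{2r}\theta_j^2$ has mean at most $(1+o(1))(1-\eta)^3L^2$. Its variance is $O(1/w)$. Hence, by (2.13), there is a constant $C_0$ such that both events

$$\Omega_1=\{|\theta|^2\le C_0\sigma^2w,\ \|h_\theta^{(r)}\|_2\le(1-\eta)L\},\qquad\Omega_2=\{|z|^2\le C_0\sigma^2w\}$$

have probability tending to one. On $\Omega_1$ we have $\|h_\theta\|_\infty\le C\sigma w\to0$, so $f_\theta=f_0+h_\theta\in\mathcal F$ for large $n$.

Fix $\theta\in\Omega_1$. Let $\xi=h_z\mathbf 1_{\Omega_2}$ with probability $\delta'$, and $\xi=0$ otherwise. This perturbation is symmetric. By (2.12) and (2.14), for large $n$,

$$n\,\mathrm E\Big(\int u\xi\Big)^2\le n\delta'\sigma_1^2(1+C/w)\int_Ju^2\le(1-\eta)\int u^2f_\theta.$$

By (2.13), $\|\xi\|_\infty\le C\sigma w$ and $\|\xi'\|_\infty\le C\sigma w^2$. Conditions (ii) and (iii) of Lemma 2.2 follow as in the preceding proof, uniformly in $\theta\in\Omega_1$.

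Now generate $\theta$ and $z$, put $y=\theta+z$, and draw the sample from $S_{f_0+h_y}$. If $f_0+h_y$ is not a density, use $S_{f_0}$. Denote probability in this experiment by $\mathrm P^*$. By Lemma 2.2, any $T$ satisfying (1.2) with $q=2$ has

$$\delta'\,\mathrm P^*\big(\Omega_1\cap\Omega_2\cap\{\|T-f_\theta^{(p)}\|_2>\rho\}\big)\le(1+o(1))\delta.\tag{2.16}$$

The sample depends on $\theta$ only through $y$. Given $y$ and the sample, $\theta$ is a translate of a vector $W$ with independent $N(0,\sigma_1^2\lambda_j)$ coordinates. Anderson's inequality [1] states that translating a centred Gaussian vector cannot increase its probability of lying in a symmetric convex set. After projecting $T-f_0^{(p)}$ on the span of the $h_j^{(p)}$, we obtain

$$\mathrm P^*(\|T-f_\theta^{(p)}\|_2\le\rho)\le\mathrm P(\|h_W^{(p)}\|_2\le\rho).\tag{2.17}$$

Adding the sine and cosine terms at each frequency gives, for large $n$,

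$$\mathrm E\Big\|\chi\sum_jW_je_j^{(p)}\Big\|_2^2=\frac{\sigma_1^2}{\ell}\Big(\int\chi^2\Big)\sum_jt_j^{2p}\lambda_j\ge(1-C_1\eta)\psi^2,$$

where $C_1$ depends only on $p$ and $r$. The covariance eigenvalues of this Gaussian function are at most $\sigma_1^2w^{2p}=O(\psi^2/w)$. Its squared norm therefore has variance $O(\psi^4/w)$. By (2.13), it differs from $h_W^{(p)}$ by $o_P(\psi)$ in $L_2$.

Thus for $\rho^2=(1-2C_1\eta)\psi^2$ the right side of (2.17) tends to zero. Then (2.16) gives $1+\eta\le1+o(1)$, a contradiction. Letting $\eta\to0$ completes the proof.

*Remarks.* (a) Applying the theorem with fixed values of $\delta$ shows that the minimax error probability has a Pareto limit. For every $x>0$,

$$\inf_T\sup_{f\in\mathcal F}\sup_{P\in\mathcal P_n(f)}P\big(\|T-f^{(p)}\|_2>x\,\psi_2(n)\big)\longrightarrow\min\big(1,x^{-(2r+1)/(r-p)}\big).$$

(b) For independent data, Cheng proved that $\mathrm E\|f_n^{(p)}-f^{(p)}\|_2^{2s}=O(n^{-2s\alpha})$ for every positive integer $s$. Taking $\delta=n^{-1}\log n$ in Theorem 2.2 shows that, for every estimate, the supremum of this moment over $\mathcal F$ and $\mathcal P_n(f)$ is at least of order $n^{-1}(\log n)^{1-2s\alpha}$. Hence no estimate satisfies his bound uniformly when $2s\alpha>1$. For $p=0$ this excludes every $s\ge2$.

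Although the higher moment bounds fail, the almost sure rate that Cheng deduced from them remains true. As in [3], let $\mathcal K(p,r)$ consist of the bounded measurable $K$ that vanish outside $[0,1]$ and satisfy $\int(-y)^jK(y)\,dy=j!\,\mathbf 1\{j=p\}$ for $0\le j<r$.

**THEOREM 2.3.** *Assume that $f\in\mathcal F$, $K\in\mathcal K(p,r)$ and $c_i=d_ii^{-1/(2r+1)}$, where $0<\underline d\le d_i\le\bar d<\infty$. Let $\phi_n$ be positive and nondecreasing. If*

$$\sum_n\frac{(\log n)^2}{n\phi_n^2}<\infty,\tag{2.18}$$

*then for every pairwise independent sequence with density $f$,*

$$n^\alpha\phi_n^{-1}\|f_n^{(p)}-f^{(p)}\|_2\longrightarrow0\qquad\text{with probability one.}$$

*If the series diverges, there is a pairwise independent sequence with density $f$ for which the upper limit of this expression is infinite with probability one.*

PROOF. Put $K_c=c^{-p-1}K(\cdot/c)$. The moment conditions give $|\tilde K(t)-(\mathrm it)^p|\le C|t|^r$, and so

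$$\|K_c*g-g^{(p)}\|_2\le Cc^{r-p}\|g^{(r)}\|_2.\tag{2.19}$$

The bias of $f_n^{(p)}$ is therefore $O(n^{-\alpha})$ in $L_2$. It suffices to study $n^{\alpha-1}\phi_n^{-1}\|U_n\|_2$, where

$$U_n=\sum_{i\le n}Y_i,\qquad Y_i=K_{c_i}(\cdot-X_i)-K_{c_i}*f.$$

We have $\mathrm E\|Y_i\|_2^2\le\|K_{c_i}\|_2^2\le Ci^{1-2\alpha}$. By monotonicity, (2.18) is equivalent to $\sum_ll^2\phi_{2^l}^{-2}<\infty$.

*Convergence.* The Rademacher–Menshov inequality (see [11]) states that, for orthogonal random variables $\zeta_i$,

$$\mathrm E\max_{k\le n}\Big(\sum_{i\le k}\zeta_i\Big)^2\le C(\log2n)^2\sum_{i\le n}\mathrm E\zeta_i^2.$$

Apply it to $Y_i(x)$ and integrate over $x$. This gives, for $l\ge1$,

$$\mathrm E\max_{2^l\le n\le2^{l+1}}\big(n^{\alpha-1}\phi_n^{-1}\|U_n\|_2\big)^2\le Cl^2\phi_{2^l}^{-2}.$$

The right side is summable, which proves the first assertion.

*Divergence.* Multiply the terms $\min(1,l^2\phi_{2^{l+1}}^{-2})$ by factors that tend to zero so slowly that the sum still diverges. Discard the resulting terms that are smaller than $l^{-2}$, together with finitely many initial terms. We obtain a set $\Lambda$ of large integers and numbers $\delta_l$, $l\in\Lambda$, such that

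$$l^{-2}\le\delta_l\le\tfrac12,\qquad\sum_{l\in\Lambda}\delta_l=\infty,\qquad l\,\delta_l^{-1/2}/\phi_{2^{l+1}}\to\infty.\tag{2.20}$$

We make the blocks of observations with indices in $(2^l,2^{l+1}]$ mutually independent. Observations not specified below are drawn independently from $f$.

Fix $l\in\Lambda$, and put $n=2^l$, $G=\lfloor n^{1/20}\rfloor$ and $N=\lfloor n/G\rfloor$. Divide the first $GN$ indices of the block into $G$ consecutive groups of size $N$.

Choose an interval $J$, independent of $l$, on which $f\ge\beta>0$. Use the functions of Lemma 2.3 with frequencies in $[w/2,w]$, where $w=w_0n^{1/(2r+1)}$. Let $\gamma=\pm(m/N)^{1/2}h_\iota$, with a fair sign and an independent index $\iota$ uniform on $\{1,\dots,m\}$. By (2.13) and the Riemann–Lebesgue lemma, $\|\gamma^{(s)}\|_2$ is of exact order $N^{-1/2}w^{s+1/2}$ for $s=p,r$. By (2.19) we can therefore fix $w_0$ so small that

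$$\|K_{c_i}*\gamma-\gamma^{(p)}\|_2\le\tfrac12\|\gamma^{(p)}\|_2,\qquad n<i\le2n.\tag{2.21}$$

Let $H$ be the $G\times G$ matrix with entries $H_{jk}=(k-j+\frac12)^{-1}$. It is a section of a Toeplitz matrix whose symbol has modulus $\pi$, so $\|H\|\le\pi$. Put $H'=(\pi^2I-HH^{\mathsf T})^{1/2}$. Independently of $\gamma$, choose $k$ uniformly from $\{1,\dots,G\}$, and define a random vector $a$ by

$$(a_j)_j=\begin{cases}a_0(G/\delta_l)^{1/2}\,(H_{jk})_j&\text{with probability }\delta_l,\\[2pt] a_0(G/(1-\delta_l))^{1/2}\,(H'_{jk})_j&\text{otherwise.}\end{cases}$$

Then $\mathrm Eaa^{\mathsf T}=\pi^2a_0^2I$. The random functions $\xi_j=a_j\gamma$ are thus centred and mutually uncorrelated.

By (2.14), each $\xi_j$ satisfies condition (i) of Lemma 2.2 with $\kappa=1/2$, if the constant $a_0>0$ is small. Conditions (ii) and (iii) hold for large $l$ because

$$\|\xi_j\|_\infty\le Clw(G/N)^{1/2}\to0,\qquad N\mathrm E\|\xi_j\|_\infty^2\le Cw^2,\qquad N\mathrm E\|\xi_j'\|_\infty^2\le Cw^4.$$

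Let $Q_j$, of mass $\varepsilon_j$, be the measure that the lemma supplies for group $j$. Extend it to a measure $\bar Q_j$ on all the groups by independent sampling from $f$ outside group $j$. Give the $GN$ observations the law

$$\Big(1+\sum_j\varepsilon_j\Big)^{-1}\Big(\mathrm E\bigotimes_{j=1}^GS_{f+\xi_j}+\sum_{j=1}^G\bar Q_j\Big).\tag{2.22}$$

Two observations in the same group have density $f^{\otimes2}$ by Lemma 2.2. So do two in different groups, since the $\xi_j$ are centred and uncorrelated. The whole sequence is therefore pairwise independent. Also $\sum_j\varepsilon_j\le CGN^{-1/10}\log N\to0$.

Consider the first component of (2.22). Condition on $\gamma$, on the first alternative in the definition of $a$, and on a value $k\ge G/2$. Then $a_j>0$ for $j\le k$, and $\sum_{j\le k}a_j\ge a_0(G/\delta_l)^{1/2}\log k$. Put

$$\Xi=\big\langle U_{n+kN}-U_n,\ \gamma^{(p)}/\|\gamma^{(p)}\|_2\big\rangle.$$

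By (2.21), the conditional mean of $\Xi$ is at least

$$\tfrac12N\|\gamma^{(p)}\|_2\sum_{j\le k}a_j\ge2b_0\,n^{1-\alpha}\,l\,\delta_l^{-1/2}$$

for a constant $b_0>0$.

Since $D_g$ in (2.9) is the kernel of a projection, under $S_g$ we have $\operatorname{Var}\sum_iu_i(X_i)\le2\sum_i\|u_i\|_\infty^2$ for arbitrary bounded functions $u_i$. Up to an additive constant, $\Xi$ is a sum of this form over conditionally independent groups, with $\|u_i\|_\infty\le\|K_{c_i}\|_2$. Its conditional variance is therefore at most $Cn^{2-2\alpha}$. By Chebyshev's inequality, for large $l\in\Lambda$ the event

$$\max_{n<i\le2n}\|U_i-U_n\|_2\ge b_0\,n^{1-\alpha}\,l\,\delta_l^{-1/2}$$

has probability at least $\delta_l/3$ under (2.22).

These events depend on different blocks, so they are independent. By (2.20) and the Borel–Cantelli lemma, infinitely many of them occur with probability one. On each such event, $\max_{n\le i\le2n}\|U_i\|_2$ is at least half of the displayed bound. The last relation in (2.20) now proves the second assertion.

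*Remark.* The sequence $\phi_n=(\log n)^{3/2}(\log\log n)^t$ satisfies (2.18) exactly when $t>1/2$. The matrix $H$ is the classical device behind the counterexamples of Menshov and Tandori for orthogonal series (see [11]). The squared logarithm also occurs for pairwise independent random walks [16]. Lemma 2.2 is what allows this device to be used with a prescribed density and a prescribed kernel estimate.
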